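# Optimal summability conditions for the inertial proximal method with a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial proximal iteration

$$x^{k+1}=(I+\lambda_kA)^{-1}\big(x^k+\alpha_k(x^k-x^{k-1})\big)$$

seeks a zero of a maximal monotone operator $A$ on a real Hilbert space. Suppose that a zero exists, that $\inf\lambda_k>0$ and that $0\le\alpha_k\le\alpha<1$. Alvarez and Attouch obtained weak convergence when $\sum\alpha_k|x^k-x^{k-1}|^2<\infty$. We show that only the inertia in excess of a positive level $\beta$ has to be counted. The condition

$$\sum[\alpha_k-\beta]_+|x^k-x^{k-1}|^2<\infty$$

suffices if $0<\beta\le1/3$ and $\alpha<\alpha^*(\beta)$, where $\alpha^*$ is given by a variational formula and $0.6<\alpha^*(1/3)<0.602$. Every $\alpha<1$ admits such a $\beta$, and the threshold is exact when nothing more is assumed on $\lambda_k$ or on the space. If $\{\lambda_k\}$ also has bounded variation, then $\beta=1/3$ works for every $\alpha<1$. In both settings we determine all the nondecreasing weights $\Phi$ for which $\sum\Phi(\alpha_k)|x^k-x^{k-1}|^2<\infty$ guarantees convergence in every Hilbert space.

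**Key words:** maximal monotone operator, inertial proximal method, summability condition, weak convergence, tridiagonal quadratic form, sharp threshold.

## 1 Introduction

Given a maximal monotone operator $A$ on a real Hilbert space $H$, we deal with the problem

$$(\mathcal P)\qquad\text{find a point of } S:=A^{-1}(\{0\}),$$

which we assume to be solvable. Starting from $x^0,x^1\in H$, the inertial proximal method computes

$$x^{k+1}=(I+\lambda_kA)^{-1}\big(x^k+\alpha_k(x^k-x^{k-1})\big),\qquad k\ge1. \tag{1}$$

It is an implicit discretization of the heavy ball equation [1, 19], and for $\alpha_k\equiv0$ it is the proximal point algorithm [20]. The usual hypotheses on its parameters are:

(i) $\lambda_k\ge\lambda>0$ for all $k$;

(ii) $0\le\alpha_k\le\alpha<1$ for all $k$.

Under (i) and (ii), Alvarez and Attouch [3, Theorem 2.1] proved that $\{x^k\}$ converges weakly to a solution of $(\mathcal P)$ whenever

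$$\sum_{k\ge1}\alpha_k|x^k-x^{k-1}|^2<\infty. \tag{2}$$

They also showed that (2) need not be imposed if $\{\alpha_k\}$ is nondecreasing and $\alpha<1/3$ [3, Proposition 2.1].

These two statements have largely been developed separately. Condition (2) was carried over to relaxed, splitting and fixed point schemes in [2, 14, 15, 17]. Combettes and Glaudin [9] allow $\alpha_k\to1$ by inserting additional weights in the series. Conditions that involve only the parameters were obtained in [4, 6, 10, 12, 16]; for the unrelaxed iteration (1) with constant inertia, they do not go past the value $1/3$. An on-line safeguard of another kind, for a modified iteration, is studied in [21].

Our purpose is to find how far (2) itself can be weakened. Writing $[t]_+:=\max\{t,0\}$, we consider

$$(\mathcal C_\beta)\qquad\sum_{k\ge1}[\alpha_k-\beta]_+\,|x^k-x^{k-1}|^2<\infty .$$

This condition asks nothing of the iterations with $\alpha_k\le\beta$. Under (i) and (ii) we prove the following.

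- If $0<\beta\le1/3$ and $\alpha$ is below a threshold $\alpha^*(\beta)$, then $(\mathcal C_\beta)$ implies weak convergence (Theorem 2.1). One may always take $\beta=\min\{\frac13,\frac12\sqrt{1-\alpha}\}$, and one may take $\beta=1/3$ if $\alpha\le3/5$. Both convergence results of [3] are special cases.
- If $\sum|\lambda_{k+1}-\lambda_k|<\infty$, then $(\mathcal C_{1/3})$ implies weak convergence for every $\alpha<1$. In this case (ii) can also be relaxed (Theorem 2.2).
- In each of the two settings, every nondecreasing weight that can replace $\alpha_k$ in (2), in all Hilbert spaces, dominates a positive multiple of one of these weights (Theorem 3.1).

In particular, the level $1/3$ is not always available. Under (i) and (ii) with $\alpha=0.602$, there are unbounded sequences (1) that satisfy $(\mathcal C_{1/3})$. Iterations with small inertia can create a slight outward velocity, which later iterations with large inertia preserve while adding almost nothing to the series.

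Several tools come from earlier work. The multipliers $1+s_k$ below are finite-horizon versions of those of Attouch and Cabot [4], and we conclude with Opial's lemma as in [3]. In Theorem 2.2, the comparison of consecutive iterates goes back to Brézis and Lions [8]. The energy used there is a variable-coefficient form of the $G$-stability energy of the two-step backward differentiation formula (see Dahlquist [11]). Positivity of tridiagonal forms is checked by Wall's chain sequence argument [22]. Rotations are standard test cases for these methods [5, 10, 13].

## 2 Asymptotic convergence

### 2.1 Preliminaries

The scalar product and the norm of $H$ are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We use the following facts from [7]. The resolvents of a maximal monotone operator are single-valued and everywhere defined, and its graph is sequentially closed for the weak $\times$ strong topology. Bounded linear monotone operators are maximal. Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator.

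**Lemma 2.1 (Opial [18])** *Let $S\subset H$ be nonempty. If $|x^k-z|$ converges for each $z\in S$, and all weak sequential cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

With any sequences $\{x^k\}\subset H$ and $\{\alpha_k\}\subset[0,\infty[$ we associate, for $k\ge1$,

$$d_k:=x^k-x^{k-1},\quad v_{k+1}:=d_{k+1}-\alpha_kd_k,\quad p_k:=|d_k|,\quad q_k:=p_kp_{k+1}-\langle d_k,d_{k+1}\rangle\ge0 .$$

We call $v_{k+1}$ the residual. Iteration (1) says that $-v_{k+1}/\lambda_k\in A(x^{k+1})$. We have

$$|d_{k+1}-d_k|^2=(p_{k+1}-p_k)^2+2q_k. \tag{3}$$

Since $2[\langle d_k,d_{k+1}\rangle]_+\le2p_kp_{k+1}-q_k$, we also have

$$2s\langle d_k,d_{k+1}\rangle\le2(\sigma+\tau)p_kp_{k+1}-\sigma q_k\qquad\text{if }\sigma,\tau\ge0\text{ and }0\le s\le\sigma+\tau. \tag{4}$$

For $1\le m<n$, define numbers $s_k$, which depend on $n$, by

$$s_n:=0,\qquad s_k:=\alpha_k(1+s_{k+1})\quad(1\le k<n), \tag{5}$$

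and put

$$\Gamma_{m,n}:=\sum_{k=m}^n|d_k|^2-2\sum_{k=m}^{n-1}s_k\langle d_k,d_{k+1}\rangle .$$

**Lemma 2.2** *Let $z\in H$, $\varphi_k:=|x^k-z|^2$ and $r_k:=2\langle d_k,x^k-z\rangle$. Then*

$$\varphi_n+\Gamma_{m,n}=\varphi_{m-1}+(1+s_m)r_m+2\sum_{k=m}^{n-1}(1+s_{k+1})\langle v_{k+1},x^{k+1}-z\rangle. \tag{6}$$

**Proof.** By the definition of the residual,

$$r_{k+1}=\alpha_k\big(r_k+2\langle d_k,d_{k+1}\rangle\big)+2\langle v_{k+1},x^{k+1}-z\rangle .$$

Multiplying by $1+s_{k+1}$ and summing over $m\le k<n$ gives

$$\sum_{k=m+1}^nr_k=s_mr_m+2\sum_{k=m}^{n-1}s_k\langle d_k,d_{k+1}\rangle+2\sum_{k=m}^{n-1}(1+s_{k+1})\langle v_{k+1},x^{k+1}-z\rangle .$$

Add $r_m$ to both sides and use $r_k=\varphi_k-\varphi_{k-1}+|d_k|^2$ on the left. $\square$

**Lemma 2.3** *Let $\{x^k\}$ satisfy (1), with $S\ne\emptyset$, $\alpha_k\ge0$ and* (i). *Suppose that the numbers $s_k$ have a bound $\bar s$ independent of $k$ and $n$. Suppose also that, for some $\eta>0$ and some summable sequence $\delta_k\ge0$,*

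$$\Gamma_{m,n}\ge\eta\sum_{k=m}^{n-1}|d_{k+1}-d_k|^2-\sum_{k=m}^n\delta_k\qquad(1\le m<n). \tag{7}$$

*Then $\sum|d_{k+1}-d_k|^2<\infty$, $d_k\to0$, and $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** Take $z\in S$. The last sum in (6) is nonpositive because $A$ is monotone. With $m=1$, (6) and (7) show that $\{x^k\}$ is bounded and that $\sum|d_{k+1}-d_k|^2<\infty$. For each fixed $L\ge1$,

$$Ld_k=x^{k+L-1}-x^{k-1}-\sum_{j=0}^{L-1}(d_{k+j}-d_k),$$

so $\limsup|d_k|\le2L^{-1}\sup|x^k|$. Thus $d_k\to0$ and $r_k\to0$. Using (6) and (7) again,

$$\limsup_{n\to\infty}\varphi_n\le\varphi_{m-1}+(1+\bar s)|r_m|+\sum_{k\ge m}\delta_k .$$

Taking the lower limit in $m$, we see that $\{\varphi_k\}$ converges.

Finally, $\alpha_k\le\bar s$ by (5) with $n=k+1$, so $v_{k+1}/\lambda_k\to0$. The closedness of the graph puts every weak sequential cluster point in $S$, and Lemma 2.1 applies. $\square$

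### 2.2 Main result

Let $0<\beta\le1/3$ and $b:=\beta/(1-\beta)\le1/2$. For finitely supported real sequences $u=(u_j)_{j\ge1}$, set

$$P(u):=\sum_{j\ge1}u_j^2-2b\sum_{j\ge1}u_ju_{j+1},\qquad B(u):=2\sum_{j\ge1}\beta^{j+1}u_ju_{j+1}.$$

The identity

$$P(u)=(1-2b)\sum_{j\ge1}u_j^2+b\Big(u_1^2+\sum_{j\ge1}(u_{j+1}-u_j)^2\Big) \tag{8}$$

gives $u_j^2\le jP(u)/b$. We may therefore define $\kappa(\beta)\in\,]0,\infty[$ and $\alpha^*(\beta)\in\,]\beta,1[$ by

$$\frac1{\kappa(\beta)}:=\sup_{u\ne0}\frac{B(u)}{P(u)},\qquad\frac{\alpha^*(\beta)}{1-\alpha^*(\beta)}:=\frac{\beta}{1-\beta}+\kappa(\beta). \tag{9}$$

For $\alpha\in[\beta,1[$ we write

$$K:=\frac{\alpha}{1-\alpha}-b,\qquad\sigma_j:=b+K\beta^j,$$

$$Q(u):=P(u)-KB(u)=\sum_{j\ge1}u_j^2-2\sum_{j\ge1}\sigma_{j+1}u_ju_{j+1}.$$

Then $\sigma_0=\alpha/(1-\alpha)$ and $\sigma_{j+1}=\beta(1+\sigma_j)$. The inequality $\alpha<\alpha^*(\beta)$ means that $K<\kappa(\beta)$, and the form $Q$ is nonnegative exactly when $K\le\kappa(\beta)$.

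**Theorem 2.1** *Let $A$ be maximal monotone with $S\ne\emptyset$, and let $\{x^k\}$ be generated by (1) under* (i) *and* (ii). *Let $\beta\in\,]0,1/3]$ satisfy $\alpha<\alpha^*(\beta)$. If*

$$\sum_{k\ge1}[\alpha_k-\beta]_+\,|x^k-x^{k-1}|^2<\infty,$$

*then $\{x^k\}$ converges weakly to a point of $S$. Moreover, $x^k-x^{k-1}\to0$ and $\sum|x^{k+1}-2x^k+x^{k-1}|^2<\infty$.*

**Proof.** Since $\alpha^*(\beta)>\beta$, we may assume $\alpha\ge\beta$. Put

$$\varepsilon_k:=[\alpha_k-\beta]_+,\qquad T:=\frac1{1-\alpha},\qquad c:=b\Big(1-\frac K{\kappa(\beta)}\Big)\in\,]0,b],\qquad\delta:=\frac c{21T}.$$

Always $s_k\le\sigma_0=T-1$, so it is enough to establish (7). By (8) and (9),

$$Q(u)\ge c\Big(u_1^2+\sum_{j\ge1}(u_{j+1}-u_j)^2\Big). \tag{10}$$

Fix $m<n$. Call an index $k$ *large* if $\varepsilon_k>\delta$, and *small* otherwise. A *run* is a maximal interval of small indices in $\{m,\dots,n\}$.

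We first estimate the part of $\Gamma_{m,n}$ that belongs to a run $\{i,\dots,l\}$, namely

$$\Gamma':=\sum_{k=i}^lp_k^2-2\sum_{k=i}^{l-1}s_k\langle d_k,d_{k+1}\rangle .$$

We have $s_l\le\sigma_1+T\varepsilon_l$, and $s_k\le\beta(1+s_{k+1})+T\varepsilon_k$ for $k<l$. Backward induction gives

$$s_k\le\sigma_{l+1-k}+\tau_k,\qquad\tau_k:=T\sum_{h=0}^{l-k}\beta^h\varepsilon_{k+h}\le\tfrac32T\delta\qquad(i\le k\le l).$$

Apply (4), and then (10) to $u=(p_l,p_{l-1},\dots,p_i,0,\dots)$. With $\Delta:=\sum_{k=i}^{l-1}(p_{k+1}-p_k)^2$, and since $\sigma_j\ge b$, we get

$$\Gamma'\ge c\,(p_i^2+p_l^2+\Delta)+b\sum_{k=i}^{l-1}q_k-2\sum_{k=i}^{l-1}\tau_kp_kp_{k+1}. \tag{11}$$

To bound the last sum, let $\Sigma:=\sum_{k=i}^l\varepsilon_kp_k^2$. The Cauchy–Schwarz inequality gives

$$p_k^2\le2p_{k+h}^2+2h\sum_{j=k}^{k+h-1}(p_{j+1}-p_j)^2.$$

As $\sum_{h\ge0}3^{-h}=\sum_{h\ge0}h^23^{-h}=3/2$, it follows that

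$$\sum_{k=i}^l\tau_kp_k^2\le2T\sum_{h\ge0}\beta^h(\Sigma+\delta h^2\Delta)\le3T(\Sigma+\delta\Delta).$$

Using $2p_kp_{k+1}\le3p_k^2+(p_{k+1}-p_k)^2$, we obtain

$$2\sum_{k=i}^{l-1}\tau_kp_kp_{k+1}\le9T\Sigma+\tfrac{21}2T\delta\Delta=9T\Sigma+\tfrac c2\Delta .$$

Together with (11), (3) and $c\le b$, this gives

$$\Gamma'\ge c\,(p_i^2+p_l^2)+\frac c2\sum_{k=i}^{l-1}|d_{k+1}-d_k|^2-9T\sum_{k=i}^l\varepsilon_kp_k^2. \tag{12}$$

The remaining terms of $\Gamma_{m,n}$ are the squares $p_k^2$ with $k$ large, which we discard, and the products attached to pairs $\{k,k+1\}$ that contain a large index. In such a pair, let $k'$ be a large index and $k''$ the other one. Young's inequality gives

$$-2s_k\langle d_k,d_{k+1}\rangle\ge\frac c4|d_{k+1}-d_k|^2-c\,p_{k''}^2-\Big(\frac c2+\frac{2T^2}c\Big)p_{k'}^2 .$$

If $k''$ is small, it is an end of a run, and $c\,p_{k''}^2$ is cancelled by the corresponding boundary term of (12). Each of the two boundary terms of a run is used at most once. Every large index $k$ belongs to at most two pairs and satisfies $p_k^2\le\varepsilon_kp_k^2/\delta$.

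Adding all these estimates, we find a constant $C$, independent of $m$ and $n$, such that

$$\Gamma_{m,n}\ge\frac c4\sum_{k=m}^{n-1}|d_{k+1}-d_k|^2-C\sum_{k=m}^n\varepsilon_kp_k^2 .$$

This is (7). $\square$

The next estimates make the hypothesis on $\beta$ explicit.

**Proposition 2.1** *We have $3/5<\alpha^*(1/3)<0.602$, and*

$$1-\tfrac{18}5\beta^2<\alpha^*(\beta)<1-\beta^2\qquad(0<\beta\le1/3).$$

**Proof.** Suppose that numbers $\pi_j\in[0,1[$ satisfy $\pi_{j+1}(1-\pi_j)\ge\sigma_{j+1}^2$ for all $j\ge1$. Then

$$2\sigma_{j+1}u_ju_{j+1}\le(1-\pi_j)u_j^2+\pi_{j+1}u_{j+1}^2,$$

and summing gives $Q\ge0$.

For $\beta=1/3$ we have $\sigma_j=\frac12+K3^{-j}$. Take $\pi_1=0$, $\pi_2=0.374$ and $\pi_j=\frac12-1.06\cdot3^{-j}$ for $j\ge3$. The required inequalities for $j=1$, $j=2$ and $j\ge3$ follow respectively from

$$0.374\ge\Big(\frac12+\frac K9\Big)^2,\qquad0.626\Big(\frac12-\frac{1.06}{27}\Big)\ge\Big(\frac12+\frac K{27}\Big)^2,\qquad1.06-K\ge\frac{3(1.06)^2+K^2}{81}.$$

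All three are strict at $K=1$. Hence $\kappa(1/3)>1$, that is, $\alpha^*(1/3)>3/5$.

For the upper bound, let $u$ begin with $10,16,19$, stay equal to $20$ for $L$ indices, and then decrease linearly to $0$ in $L$ steps. As $L\to\infty$, $P(u)\to73$ and $B(u)\to5864/81$. So $\kappa(1/3)\le5913/5864<1.01$, and $\alpha^*(1/3)<0.602$.

For general $\beta$ we use the formula

$$\sigma_j=\beta+\dots+\beta^{j-1}+\frac{\beta^j}{1-\alpha}\qquad(j\ge2).$$

If $\beta<1/3$ and $\alpha=1-\frac{18}5\beta^2$, it gives $\sigma_j\le\frac12+3^{-j}-(\frac13-\beta)$ for $j\ge2$. We can thus increase $K$ by $\frac13-\beta$ and keep $\sigma_j\le\frac12+3^{-j}$. The same numbers $\pi_j$ then show that $Q\ge0$, so $\alpha<\alpha^*(\beta)$.

Finally, for $\alpha=\alpha^*(\beta)$, the inequality $Q(1,1,0,\dots)\ge0$ reads $\beta+\beta^2/(1-\alpha)\le1$. This implies $\alpha<1-\beta^2$. $\square$

Thus $\beta=\min\{\frac13,\frac12\sqrt{1-\alpha}\}$ is allowed for every $\alpha<1$. For $r\ge1$ and $a\ge0$ we have $[a-\beta]_+\le\beta^{1-r}a^r$, so the factor $\alpha_k$ in (2) can be replaced by any power $\alpha_k^r$. For instance, it is enough that the inertial terms $\alpha_k(x^k-x^{k-1})$ be square summable. The on-line rule of [3] can be enlarged to

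$$0\le\alpha_k\le\min\Big\{\alpha,\ \beta+\frac1{k^2|x^k-x^{k-1}|^2}\Big\}\qquad(1/0:=\infty).$$

### 2.3 Proximal parameters of bounded variation

So far the iterates have been compared only with a solution. When $\lambda_k$ varies little, comparing them with each other removes the threshold. It also permits some of the $\alpha_k$ to exceed $1$.

**Theorem 2.2** *Let $A$ be maximal monotone with $S\ne\emptyset$, and let $\{x^k\}$ be generated by (1). Assume* (i), *$\sum|\lambda_{k+1}-\lambda_k|<\infty$, and the following weakening of* (ii):

(ii)′ *$\alpha_k\ge0$, and there are $M\ge1$ and $\alpha\in\,]0,1[$ such that $\alpha_k\cdots\alpha_{k+j-1}\le M\alpha^j$ for all $k,j\ge1$.*

*If $(\mathcal C_{1/3})$ holds, then so do all the conclusions of Theorem 2.1.*

**Proof.** Put $\varepsilon_k:=[\alpha_k-\frac13]_+\le M$ and $e_k:=\varepsilon_kp_k$. For $k\ge2$, put $\rho_k:=|\lambda_k/\lambda_{k-1}-1|$. The series $\sum e_kp_k$, $\sum e_k^2$ and $\sum\rho_k$ converge. The letter $C$ denotes constants independent of $k$.

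*Step 1: an energy for the velocities.* Define

$$g_1:=0,\qquad g_{k+1}:=(\alpha_k-\varepsilon_k)(1+g_k),\qquad w_k:=\frac{d_k}{1+g_k},\qquad D_{k+1}:=w_{k+1}-w_k.$$

Then $0\le g_k\le1/2$ and $v_{k+1}+\varepsilon_kd_k=w_{k+1}+g_{k+1}D_{k+1}$. For $k\ge2$, monotonicity between $x^k$ and $x^{k+1}$ gives

$$\Big\langle v_{k+1}-\frac{\lambda_k}{\lambda_{k-1}}v_k,\ w_{k+1}\Big\rangle\le0.$$

With $f_k:=\rho_k|v_k|+e_k+e_{k-1}$, we deduce

$$\big\langle(1+g_{k+1})D_{k+1}-g_kD_k,\ w_{k+1}\big\rangle\le f_k|w_{k+1}|. \tag{13}$$

For $k\ge2$, set

$$E_k:=|w_k|^2+2g_k\langle w_k,D_k\rangle+\tfrac12|D_k|^2=|w_k+g_kD_k|^2+\big(\tfrac12-g_k^2\big)|D_k|^2 .$$

The three quantities $\sqrt{E_k}$, $|w_k|+|D_k|$ and $p_k+p_{k-1}$ are comparable up to absolute constants. Twice the left side of (13) equals

$$E_{k+1}-E_k+\tfrac12|D_{k+1}|^2+\tfrac12|D_k|^2-2g_k\langle D_k,D_{k+1}\rangle .$$

Hence, with $\ell_k:=\big||D_{k+1}|-|D_k|\big|$,

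$$E_{k+1}-E_k+\tfrac12\ell_k^2\le2f_k|w_{k+1}|. \tag{14}$$

*Step 2: the energy has bounded variation.* Inequality (13) also implies

$$|w_{k+1}|\le|w_k|+\tfrac12|D_k|+f_k. \tag{15}$$

Since $f_k\le C\sqrt{E_k}$, we get $|w_{k+1}|\le C\sqrt{E_k}$ and $E_{k+1}\le CE_k$. By (15) again,

$$|D_k|\le\ell_k+|D_{k+1}|\le\ell_k+2|w_k|+\tfrac12|D_k|+f_k,$$

so $\sqrt{E_k}\le C(p_k+\ell_k+f_k)$. Now $f_k\le C\rho_k\sqrt{E_k}+Mp_k+e_{k-1}$, and $\rho_k\to0$. Therefore

$$\sqrt{E_k}\le C(p_k+\ell_k+e_{k-1})\qquad\text{for all sufficiently large }k. \tag{16}$$

By (16) and Young's inequality, for all sufficiently large $k$,

$$2f_k|w_{k+1}|\le C\big(\rho_kE_k+e_k\sqrt{E_k}+e_{k-1}\sqrt{E_{k-1}}\big)\le C\rho_kE_k+\tfrac18(\ell_k^2+\ell_{k-1}^2)+\gamma_k, \tag{17}$$

where $\gamma_k\ge0$ is summable. By (14), the sequence $F_k:=E_k+\frac18\ell_{k-1}^2$ then satisfies

$$F_{k+1}+\tfrac14\ell_k^2\le(1+C\rho_k)F_k+\gamma_k .$$

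Thus $\{F_k\}$ is bounded and $\sum\ell_k^2<\infty$. Going back to (14) and (17), we see that $\sum[E_{k+1}-E_k]_+<\infty$. Using $E_k\ge0$, and then (16), we conclude that

$$V:=\sum_{k\ge2}|E_{k+1}-E_k|<\infty,\qquad V':=\sum_{k\ge2}\varepsilon_kE_k<\infty .$$

*Step 3: verification of (7).* By (ii)′, $s_k\le M/(1-\alpha)$. Iterating the identity $s_k-\frac12=\alpha_k(s_{k+1}-\frac12)+\frac32(\alpha_k-\frac13)$ gives

$$s_k\le\tfrac12+\tau_k,\qquad\tau_k:=\tfrac32M\sum_{j\ge0}\alpha^j\varepsilon_{k+j}.$$

Since $\sum_{k\ge2}|E_{k+j}-E_k|\le jV$, we have

$$\sum_{k\ge2}\tau_kE_k\le\tfrac32M\sum_{j\ge0}\alpha^j(V'+MjV)<\infty .$$

As $p_kp_{k+1}\le CE_k$ for $k\ge2$, the sequence $\delta_k:=2\tau_kp_kp_{k+1}$ is summable. By (4) with $\sigma=1/2$, and by (3),

$$\Gamma_{m,n}\ge\frac12\sum_{k=m}^{n-1}\big((p_{k+1}-p_k)^2+q_k\big)-\sum_{k=m}^n\delta_k\ge\frac14\sum_{k=m}^{n-1}|d_{k+1}-d_k|^2-\sum_{k=m}^n\delta_k .$$

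Lemma 2.3 completes the proof. $\square$

## 3 Optimality of the conditions

We now consider a general weight $\Phi\ge0$ and the condition

$$\sum_{k\ge1}\Phi(\alpha_k)\,|x^k-x^{k-1}|^2<\infty. \tag{18}$$

### 3.1 Divergence with variable proximal parameters

A *pattern* consists of numbers $a_1,\dots,a_{N-1}\in[0,1[$ and $p_1,\dots,p_N\ge0$, with $N\ge2$ and the convention $a_0=a_N=p_0=0$, such that for each $k\in\{1,\dots,N\}$

$$\text{either }\ p_k>a_{k-1}p_{k-1},\qquad\text{or }\ p_l=0\text{ for all }l\text{ with }k<l\le N. \tag{19}$$

With $s_N:=0$ and $s_k:=a_k(1+s_{k+1})$, its *gain* and its *cost* are

$$G:=2\sum_{k=1}^{N-1}s_kp_kp_{k+1}-\sum_{k=1}^Np_k^2,\qquad W:=\sum_{k=1}^N\Phi(a_k)p_k^2 .$$

**Lemma 3.1** *Let $0\in\mathcal I\subset[0,1[$ and $\Phi:\mathcal I\to[0,\infty[$. Suppose that for every $C>0$ there is a pattern with all $a_k\in\mathcal I$ and $G>CW$. Then there are a maximal monotone operator on $\ell^2$ having a zero, parameters $\lambda_k\ge1$ and $\alpha_k\in\mathcal I$, and an unbounded sequence satisfying (1) and (18).*

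**Proof.** *Step 1: planar blocks.* Fix a pattern, identify the Euclidean plane with $\mathbb C$, and let $\theta_k:=t(p_1+\dots+p_k)$ for small $t>0$. Put $y^{-1}=y^0=1$. For $1\le k\le N$, let $y^k$ be the orthogonal projection of $y^{k-1}+a_{k-1}(y^{k-1}-y^{k-2})$ onto the line $\mathbb Re^{\mathrm i\theta_k}$.

By induction, $y^k=1+\mathrm i\theta_k+O(t^2)$. In particular $\operatorname{Re}y^k>0$ and $y^k-y^{k-1}=\mathrm itp_k+O(t^2)$. The residual at $y^k$ is orthogonal to the line, so it equals

$$\tilde v_k=\nu_k\,\mathrm ie^{\mathrm i\theta_k},\qquad\text{with }\nu_k=t(p_k-a_{k-1}p_{k-1})+O(t^2)\text{ real}.$$

By (19), for small $t$,

$$\langle\tilde v_k,y^l\rangle=\nu_k|y^l|\sin(\theta_l-\theta_k)\ge0\qquad(1\le k\le l\le N). \tag{20}$$

Apply (6) to $\{y^k\}$ with $z=0$, $m=1$ and $n=N$. The last sum vanishes, and $r_1=0$ because $y^1-y^0=\tilde v_1$. Hence $|y^N|^2=1+t^2G+O(t^3)$.

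For each integer $j\ge1$, choose a pattern with $G>2^jW$ and then a small $t$. We obtain a finite sequence, the *block of type $j$*, which has the properties above and satisfies

$$1<|y^N|^2\le2,\qquad\sum_{k=1}^N\Phi(a_k)|y^k-y^{k-1}|^2\le2^{-j}\big(|y^N|^2-1\big). \tag{21}$$

*Step 2: concatenation.* Let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis of $\ell^2$, and put $x^0=x^1=\mathbf e_0$. At stage $h\ge1$, the last point constructed is some $x^m\in\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{h-1}\}$ with $|x^m|\ge1$. Take the block of type $j=\lfloor|x^m|^2\rfloor$ and set

$$x^{m+k}:=(\operatorname{Re}y^k)\,x^m+(\operatorname{Im}y^k)\,|x^m|\,\mathbf e_h,\qquad\alpha_{m+k}:=a_k\qquad(0\le k\le N).$$

Consecutive stages are compatible because $a_0=a_N=0$.

Each use of type $j$ multiplies the squared norm by a fixed factor in $]1,2]$. So each type is used finitely often, and $\{x^k\}$ is unbounded. The uses of type $j$ increase the squared norm by at most $2(j+1)$ in total. By (21), the series (18) is at most $\sum_j2^{1-j}(j+1)<\infty$.

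Every point constructed after a given stage projects, onto the plane of that stage, to a positive multiple of the last point of that stage. Hence (20) gives

$$\langle v_k,x^k\rangle=0,\qquad\langle v_k,x^l-x^k\rangle\ge0\qquad(2\le k<l).$$

*Step 3: the operator.* We add one coordinate to make these relations strict. Let $\xi^0=\xi^1$, and let the increments $\xi^k-\xi^{k-1}$ equal a constant $\delta_h>0$ throughout stage $h$. Choose the $\delta_h$ so small that

$$\sum_k(\xi^k-\xi^{k-1})<\infty\qquad\text{and}\qquad\sum_k\Phi(\alpha_k)(\xi^k-\xi^{k-1})^2<\infty,$$

and choose $\xi^0$ so that $\xi^k\uparrow0$. The residuals of $\{\xi^k\}$ have the form $(1-a_k)\delta_h$, so they are positive.

Replace $x^k$ by $(x^k,\xi^k)\in\ell^2\times\mathbb R\cong\ell^2$. The new sequence is unbounded, satisfies (18), and has

$$\langle v_k,x^k\rangle<0,\qquad\langle v_k,x^l-x^k\rangle>0\qquad(2\le k<l).$$

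We can therefore choose $\lambda_1,\lambda_2,\ldots\ge1$ successively, each so large that

$$\frac{\langle v_l,x^l-x^k\rangle}{\lambda_{l-1}}\le\frac{\langle v_k,x^l-x^k\rangle}{\lambda_{k-1}}\qquad(2\le k<l).$$

The set $\{(0,0)\}\cup\{(x^k,-v_k/\lambda_{k-1}):k\ge2\}$ is then monotone. For any maximal monotone extension $A$, we have $0\in A(0)$ and (1) holds. $\square$

**Proposition 3.1** *Let $0<\beta\le1/3$ and $\alpha^*(\beta)\le\alpha<1$. Let $\Phi:[0,\alpha]\to[0,\infty[$ vanish on $[0,\beta[$. Then some maximal monotone operator on $\ell^2$ with $S\ne\emptyset$ admits an unbounded sequence (1) satisfying* (i), (ii) *and (18).*

**Proof.** Here $K\ge\kappa(\beta)$. We claim that for each $C\ge0$ there are $u_0\ge0$ and a finitely supported $u=(u_j)_{j\ge1}\ge0$ such that

$$2\sigma_1u_0u_1-u_0^2-Q(u)>Cu_0^2. \tag{22}$$

Suppose not. Taking $u_0=\sigma_1u_1/(1+C)$ gives $Q(u)\ge\sigma_1^2u_1^2/(1+C)$ for all $u\ge0$. This extends to all real $u$, because replacing the entries by their absolute values does not increase $Q$.

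Choose $u^n$ with $P(u^n)=1$ and $B(u^n)\to1/\kappa(\beta)$. Then $0\le Q(u^n)\to1-K/\kappa(\beta)\le0$. Thus $Q(u^n)\to0$ and $u_1^n\to0$. The Cauchy–Schwarz inequality for the nonnegative form $Q$, applied to $u^n$ and each coordinate vector, gives

$$u_1^n-\sigma_2u_2^n\to0,\qquad u_j^n-\sigma_ju_{j-1}^n-\sigma_{j+1}u_{j+1}^n\to0\quad(j\ge2).$$

By induction, $u_j^n\to0$ for every $j$. Since $(u_j^n)^2\le j/b$, dominated convergence yields $B(u^n)\to0$. This contradiction proves the claim.

Take $u_0$ and $u$ satisfying (22), and let $n\ge1$ be the last index with $u_n>0$. For $j=n-1,\dots,1$ in turn, replace $u_j$ by $\max\{u_j,\sigma_{j+1}u_{j+1}\}$. This preserves (22): the derivative of its left side with respect to $u_j$ is $2(\sigma_ju_{j-1}+\sigma_{j+1}u_{j+1}-u_j)$, which is nonnegative during the change. Since $\sigma_{j+1}>\beta$, we now have $u_j>\beta u_{j+1}$ for $1\le j\le n$.

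For $0<a<\beta$ and $N>n+1$, set

$$(p_1,\dots,p_N):=(u_n,\dots,u_1,u_0,0,\dots,0),\qquad a_k:=\begin{cases}a,&1\le k\le n,\\ \alpha,&n<k<N.\end{cases}$$

The first alternative of (19) holds for $k\le n$, and the second for $k>n$. The cost is $\Phi(\alpha)u_0^2$. As $a\uparrow\beta$ and $N\to\infty$, we have $s_{n+1-j}\to\sigma_j$ for $0\le j\le n$, so the gain tends to the left side of (22). Since $C$ is arbitrary, Lemma 3.1 applies with $\mathcal I=[0,\alpha]$. $\square$

Lemma 3.1 also shows that, under (i) alone, no finite weight on $[0,1[$ allows (ii) to be replaced by $0\le\alpha_k<1$, however fast the weight grows near $1$. Take $p_1=p_2=1$, $p_k=0$ for $k\ge3$, $a_1=a_2=1/2$ and $a_k=a$ for $3\le k<N$. The cost is $2\Phi(1/2)$, while the gain $(s_3-1)/2$ tends to infinity as $a\uparrow1$ and $N\to\infty$.

### 3.2 Divergence with a constant proximal parameter

**Proposition 3.2** *Let $1/3<\alpha<1$, and let $\Phi:[0,\alpha]\to[0,\infty[$ be nondecreasing with*

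$$\liminf_{a\downarrow1/3}\frac{\Phi(a)}{3a-1}=0 .$$

*Then some bounded skew-adjoint linear operator on a separable Hilbert space admits an unbounded sequence (1) with $\lambda_k\equiv1$ satisfying* (ii) *and (18).*

**Proof.** For $\omega>0$, consider the scalar iteration

$$(1+\mathrm i\omega)\xi^{k+1}=\xi^k+\alpha_k(\xi^k-\xi^{k-1}), \tag{23}$$

which is (1) for multiplication by $\mathrm i\omega$ on $\mathbb C$. We need two properties of it.

*Growth.* Fix $m\ge1$, the values $\alpha_1,\dots,\alpha_{m-1}$, a number $a\in\,]1/3,\alpha]$ and $R>1$. Let $\xi^0=\xi^1=1$ and $\alpha_k=a$ for $k\ge m$. The characteristic equation is $(\zeta-1)(\zeta-a)=-\mathrm i\omega\zeta^2$. As $\omega\to0$, its roots satisfy $\zeta_2=a+O(\omega)$ and

$$\zeta_1=1-\frac{\mathrm i\omega}{1-a}+\frac{(2a-1)\omega^2}{(1-a)^3}+O(\omega^3),\qquad|\zeta_1|^2=1+\chi\omega^2+O(\omega^3), \tag{24}$$

where $\chi:=(3a-1)/(1-a)^3$. Since $\xi^{m-1}$ and $\xi^m$ equal $1+O(\omega)$, we have

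$$\xi^{m-1+h}=c_1\zeta_1^h+c_2\zeta_2^h\quad(h\ge0),\qquad c_1=1+O(\omega),\quad c_2=O(\omega).$$

The increments of the second term, and the increments with index below $m$, have $\ell^2$ norm $O(\omega)$. Put $n:=m+\lceil(\log R)/(\chi\omega^2)\rceil$. Summing the geometric series for the first term, we find that as $\omega\to0$

$$|\xi^n|^2\to R,\qquad\sum_{k=1}^{n-1}\Phi(\alpha_k)|\xi^k-\xi^{k-1}|^2\to\frac{(1-a)\Phi(a)}{3a-1}\,(R-1). \tag{25}$$

*Decay.* Fix $\omega>0$. For $\alpha_k\equiv1/3$, every solution of (23) tends to $0$ by Theorem 2.2. The companion matrix thus has spectral radius less than $1$. In a suitable norm, it and all nearby matrices are contractions with a common ratio less than $1$. The hypotheses also give $\Phi(a)\to0$ as $a\downarrow1/3$. Hence, given $\xi^{n-1}$ and $\xi^n$, there is $\delta>0$ such that

$$\sum_{k\ge n}\Phi(\alpha_k)|\xi^k-\xi^{k-1}|^2\le1\qquad\text{whenever }\alpha_k\in[\tfrac13,\tfrac13+\delta]\text{ for all }k\ge n. \tag{26}$$

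We now choose the parameters inductively, starting from $n_0:=1$ and $\delta_0:=\alpha-\frac13$. At stage $j\ge1$, pick $a_j\in\,]\frac13,\frac13+\delta_{j-1}]$ with $\Phi(a_j)\le8^{-j}(3a_j-1)$. Apply (25) with $m=n_{j-1}$, $a=a_j$ and $R=8^j$. It provides $\omega_j\in\,]0,1]$ and $n_j>n_{j-1}$ such that, with $\alpha_k:=a_j$ for $n_{j-1}\le k<n_j$, the corresponding solution $\xi_j$ satisfies

$$|\xi_j^{n_j}|^2\ge8^j/2,\qquad\sum_{k=1}^{n_j-1}\Phi(\alpha_k)|\xi_j^k-\xi_j^{k-1}|^2\le1 .$$

Then choose $\delta_j\in\,]0,\delta_{j-1}]$ so that (26) holds for $\xi_j$ with $n=n_j$.

On complex $\ell^2$, regarded as a real Hilbert space, let $A$ multiply the $j$-th coordinate by $\mathrm i\omega_j$. Starting from $x^0=x^1=(2^{-j})_{j\ge1}$, iteration (1) gives $x^k=(2^{-j}\xi_j^k)_{j\ge1}$. The series (18) is at most $2\sum_j4^{-j}$, whereas $|x^{n_j}|^2\ge2^{j-1}$. $\square$

The same computation gives sequences covered by Theorems 2.1 and 2.2 for which (2) is false. For $\alpha_k\equiv1/3$, expansion (24) yields $0<1-|\zeta_1|^2=O(\omega^3)$. Hence $\sum_k|\xi^k-\xi^{k-1}|^2\ge c/\omega$ for some $c>0$ and all small $\omega$. With $\omega_j=4^{-j}$ and the starting points above, the series (2) diverges.

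### 3.3 Characterization of the sufficient weights

Fix $\alpha\in\,]0,1[$. We say that $\Phi:[0,\alpha]\to[0,\infty[$ is *sufficient* if, in every real Hilbert space and for every maximal monotone $A$ with $S\ne\emptyset$, each sequence (1) satisfying (i), (ii) and (18) converges weakly to a point of $S$. The theorem of Alvarez and Attouch says that $\Phi(a)=a$ is sufficient.

**Theorem 3.1** *Let $0<\alpha<1$, and let $\Phi:[0,\alpha]\to[0,\infty[$ be nondecreasing.*

(a) *$\Phi$ is sufficient if and only if there are $c>0$ and $\beta\in\,]0,1/3]$ such that*

$$\alpha<\alpha^*(\beta)\qquad\text{and}\qquad\Phi(a)\ge c\,[a-\beta]_+\quad\text{on }[0,\alpha].$$

(b) *When $\{\lambda_k\}$ is restricted to sequences of bounded variation, or to constant sequences, $\Phi$ is sufficient if and only if there is $c>0$ such that*

$$\Phi(a)\ge c\,[a-\tfrac13]_+\quad\text{on }[0,\alpha].$$

**Proof.** The "if" parts are Theorems 2.1 and 2.2.

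For the converse in (b), there is nothing to prove if $\alpha\le1/3$. Otherwise, Proposition 3.2 gives the lower bound on a right neighborhood of $1/3$. As $\Phi$ is nondecreasing, the bound extends to $[0,\alpha]$ with a smaller constant.

For the converse in (a), let $\Phi$ be sufficient. If $\alpha<\alpha^*(1/3)$, part (b) gives the conclusion with $\beta=1/3$. Otherwise the set

$$Z:=\{\beta\in\,]0,1/3]:\alpha^*(\beta)\le\alpha\}$$

contains $1/3$, and $\beta_0:=\inf Z$ is positive by Proposition 2.1.

For $0<\beta<1/3$, the forms $P$ and $B$ are bounded on $\ell^2$ and depend continuously on $\beta$ in norm, and $P$ is coercive by (8). So $\alpha^*$ is continuous on $]0,1/3[$, which implies $\beta_0\in Z$.

By Proposition 3.1 and the monotonicity of $\Phi$, there is $\beta\in\,]0,\beta_0[$ with $\Phi(\beta)>0$. For this $\beta$ we have $\alpha<\alpha^*(\beta)$ and $\Phi(a)\ge\Phi(\beta)[a-\beta]_+$ on $[0,\alpha]$. $\square$

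Two questions are left open. The construction of Lemma 3.1 gives no upper bound on $\lambda_k$, and we do not know the exact threshold when $\{\lambda_k\}$ is bounded but has infinite variation. All our counterexamples are infinite-dimensional, and we do not know whether more weights are sufficient in $\mathbb R^N$.

## References

[1] **F. Alvarez**, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. 38 (2000), pp. 1102–1119.

[2] **F. Alvarez**, Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space, SIAM J. Optim. 14 (2004), pp. 773–782.

[3] **F. Alvarez** and **H. Attouch**, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), pp. 3–11.

[4] **H. Attouch** and **A. Cabot**, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), pp. 243–287.

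[5] **H. Attouch** and **J. Peypouquet**, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, Math. Program. 174 (2019), pp. 391–432.

[6] **R.I. Boţ, E.R. Csetnek** and **C. Hendrich**, Inertial Douglas–Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015), pp. 472–487.

[7] **H. Brézis**, Opérateurs maximaux monotones, Mathematics Studies 5, North-Holland, 1973.

[8] **H. Brézis** and **P.-L. Lions**, Produits infinis de résolvantes, Israel J. Math. 29 (1978), pp. 329–345.

[9] **P.L. Combettes** and **L.E. Glaudin**, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, SIAM J. Optim. 27 (2017), pp. 2356–2380.

[10] **D. Cortild** and **J. Peypouquet**, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, J. Optim. Theory Appl. (2025), doi:10.1007/s10957-024-02600-5.

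[11] **G. Dahlquist**, G-stability is equivalent to A-stability, BIT 18 (1978), pp. 384–401.

[12] **Y. Dong**, New inertial factors of the Krasnosel'skiĭ–Mann iteration, Set-Valued Var. Anal. 29 (2021), pp. 145–161.

[13] **G. Gu** and **J. Yang**, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), pp. 1905–1921.

[14] **D.A. Lorenz** and **T. Pock**, An inertial forward-backward algorithm for monotone inclusions, J. Math. Imaging Vision 51 (2015), pp. 311–325.

[15] **P.-E. Maingé**, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math. 219 (2008), pp. 223–236.

[16] **J.J. Maulén, I. Fierro** and **J. Peypouquet**, Inertial Krasnoselskii–Mann iterations, Set-Valued Var. Anal. 32 (2024); arXiv:2210.03791.

[17] **A. Moudafi** and **M. Oliny**, Convergence of a splitting inertial proximal method for monotone operators, J. Comput. Appl. Math. 155 (2003), pp. 447–454.

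[18] **Z. Opial**, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), pp. 591–597.

[19] **B.T. Polyak**, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), no. 5, pp. 1–17.

[20] **R.T. Rockafellar**, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), pp. 877–898.

[21] **H. Sadeghi, S. Banert** and **P. Giselsson**, Forward–backward splitting with deviations for monotone inclusions, arXiv:2112.00776.

[22] **H.S. Wall**, Analytic Theory of Continued Fractions, Van Nostrand, 1948.
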